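# Clean Labels Must Dominate by a Factor of √k: A Sharp Threshold for Training with Asymmetric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric losses make the global minimizer of the noisy risk correct whenever the clean label is $c>1$ times as likely as each wrong label. We determine how large $c$ must be when the classifier is found by gradient flow. We consider linear softmax models on $k$-class data so easy that, with clean labels, training is perfect from the first instant.

If $c(c-1)<k$, a single instance keeps every decreasing loss $\ell(u_y)$ arbitrarily close to chance forever. The loss may be nonconvex, and may be retuned during training with full knowledge of the instance. If $c(c-1)>k$, an explicit asymmetric loss beats chance on every instance.

For two classes, the optimal worst-case error is exactly $\frac12\min\{1,(c-1)^{-2}\}$, and we find its exact dependence on the asymmetry ratio. A related trap exists in ReLU networks of any width and depth.

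## 1. Introduction

A simple defense against wrong labels is to change the loss function. Symmetric losses such as the mean absolute error (MAE) have noise-tolerant minimizers (Ghosh et al., 2017), but are hard to train (Zhang & Sabuncu, 2018). Zhou et al. (2021) introduced *asymmetric losses*, which need only that the clean label be the most likely one. They measured robustness by an *asymmetry ratio*, and observed that raising it can weaken fitting. Later work has constructed further asymmetric losses (Wang et al., 2025; Hu & Ma, 2026). These noise-tolerance guarantees concern global minimizers.

Known lower bounds for loss minimization mostly use convexity. Convex losses can fail under uniform noise (Long & Servedio, 2010) and under bounded instance-dependent, or Massart, noise (Awasthi et al., 2015; Diakonikolas et al., 2019). Nonconvex losses do better. They tolerate every binary noise rate $\eta<1/2$ under density assumptions (Diakonikolas et al., 2020). With a margin, they reach noisy error $\eta+\varepsilon$ (Chandrasekaran et al., 2024; Diakonikolas & Zarifis, 2024). Statistical query lower bounds do cover nonconvex methods, but bound only the running time in high dimension (Nasser & Tiegel, 2022).

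These results leave open whether some loss can realize the promise of clean-label domination through training. We show that no loss of the form $\ell(u_y)$ can, and we find the amount of domination that is needed. Our contributions are as follows.

- We prove that the threshold for beating chance is $c^*(k)=\frac12(1+\sqrt{1+4k})$. The lower bound holds for unlimited training time, and asymmetric losses attain the threshold.
- For two classes, we compute the exact trade-off between the asymmetry ratio and the worst-case error. Ratio one, the value for symmetric losses, gives chance at every positive noise rate.
- We show that, below the threshold, every smooth asymmetric loss can permanently trap a deep ReLU network at a constant classifier.

## 2. Preliminaries

### 2.1. Risk Minimization

A linear model has logits $\mathbf z=W\mathbf x\in\mathbb R^k$ and outputs $\mathbf u=\operatorname{softmax}(\mathbf z)$. Its error on the clean label $y$ is
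$$\operatorname{err}(W)=\Pr\big(z_y\le\max_{j\ne y}z_j\big).$$

Except in Section 3.4, a *loss* is $L(\mathbf u,i)=\ell(u_i)$ with $\ell:(0,1)\to\mathbb R$ nonincreasing. Writing $\sigma(m)=1/(1+e^{-m})$, we require that
$$g(m)=-\tfrac{d}{dm}\ell(\sigma(m))\ge0$$
be bounded and Lipschitz. This includes cross entropy, focal loss, generalized cross entropy and MAE. It also includes the losses AGCE, AUL and AEL of Zhou et al. (2021).

A *schedule* is a family of losses $(\ell_\tau)_{\tau\ge0}$. We require $g_\tau(m)$ to be jointly continuous, with bounds and Lipschitz constants that are uniform on bounded time intervals. Training is gradient flow on the population risk for the observed label $\tilde y$:
$$\dot W=-\nabla_W\,\mathbb E\,\ell_\tau(u_{\tilde y}),\qquad W(0)=0. \tag{1}$$
The solution exists and is unique. Learning rates can be absorbed into $\ell_\tau$.

### 2.2. Label Noise Model

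Let $w_i=\Pr(\tilde y=i\mid\mathbf x,y)$. The noise has *clean level at least* $c>1$ if $w_y\ge cw_i$ for all inputs and all $i\ne y$. In that case
$$w_y\ge\frac{c}{c+k-1},\qquad w_i\le\frac1{c+1}\quad(i\ne y). \tag{2}$$
For $k=2$ this is Massart noise of rate at most $\eta=1/(c+1)$.

### 2.3. Asymmetric Loss Functions

Following Zhou et al. (2021), $L$ is *asymmetric* on weights $\mathbf w$ with unique largest entry $w_y$ if $\mathbf e_y$ is the unique minimizer of $\sum_iw_iL(\mathbf u,i)$. We call $L$ *asymmetric at level $c$* if this holds for all weights of clean level at least $c$.

Their asymmetry ratio is
$$r(\ell)=\inf_{\substack{u_1\ge0,\ u_1+u_2\le1\\0<h\le u_2}}\frac{\ell(u_1)-\ell(u_1+h)}{\ell(u_2-h)-\ell(u_2)},$$
and their sufficient condition for asymmetry at level $c$ is $c\,r(\ell)\ge1$.

With two classes, only pairs with $u_1+u_2=1$ occur. We therefore say that $\ell$ has *binary ratio at least $r$* if $|\ell'(u)|\ge r|\ell'(1-u)|$ for all $u$. Letting $h\to0$ shows that every loss has binary ratio at least $r(\ell)$.

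## 3. The Threshold for Gradient Flow

We first specify the data, and then state the threshold for $k$ classes. We next solve the binary case completely, and finally consider deep networks. All proofs are in the supplementary material.

### 3.1. Balanced Instances

**Definition 1.** Let $\boldsymbol\mu_y=\mathbf e_y-\mathbf 1/k$. An instance is *balanced* if $y$ is uniform on $[k]$ and
$$\mathbf x=(\mathbf s,\;t\boldsymbol\mu_y),$$
where $(\mathbf s,t)\in\mathbb R^d\times(0,\infty)$ is bounded and independent of $y$. The noise may depend on $\mathbf x$.

Thus $\mathbf s$ is a background that carries no information about the class, and $t$ is the strength of the class signal. For $k=2$, the two classes are mirror images across the separating hyperplane.

Write $W=(B,A)$ and $P=I-\mathbf{11}^\top/k$. The model $(0,aP)$ has zero error for every $a>0$, and its outputs become one-hot as $a\to\infty$.

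With clean labels, permutation symmetry forces the flow to have the form $(0,aP)$. Every loss with $\ell'(1/k)<0$ then has zero error at all positive times. Any failure on a balanced instance is therefore caused by the noise.

Our upper bounds contain the term
$$\Xi_T=\inf_{\gamma>0}\Big\{\Pr(t<\gamma)+\frac1{\gamma\sqrt T}\Big\}.$$
It tends to zero on every instance and does not depend on the dimension.

### 3.2. The Necessary and Sufficient Clean Level

Suppose that the model cannot yet distinguish the classes on some background. Suppose also that, on this background, every class other than $j$ is mislabeled as $j$ with probability $1/(c+1)$. The pooled labels then have weights proportional to $c+k$ on $j$ and $c$ on each other class.

If $(c+k)/c>c$, a loss that ignores minority labels at level $c$ will ignore the true labels here. A loss that respects minority labels can instead be stalled by a few uniformly noisy examples. The first theorem combines the two obstacles in one instance.

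**Theorem 1 (Necessity).** *Let $c>1$, $c(c-1)<k$ and $\varepsilon\in(0,1)$. There is a balanced instance in $\mathbb R^{2k}$, of clean level at least $c$, on which every schedule satisfies*
$$\operatorname{err}(W(\tau))\ge(1-\varepsilon)\Big(1-\frac1k\Big)\qquad\text{for all }\tau\ge0.$$
*The same holds with weight decay.*

The instance is fixed before the schedule is chosen. Knowledge of the noise, tuning on clean validation data and early stopping therefore do not help.

For the converse, take $\lambda\in(0,1)$ and $N\ge1$, and define $\ell_{\lambda,N}$ by
$$-\ell_{\lambda,N}'(u)=\Big(\frac{1-\lambda}{u}+\frac{\lambda}{1-u}\Big)\frac1{N+\left|\log\frac u{1-u}\right|}. \tag{3}$$

**Theorem 2 (Sufficiency).** *Let $c(c-1)>k$, and put*
$$\Gamma=\min\Big\{\frac{c^2}{c+k-1},\ \frac{c^2-k+1}{c+1}\Big\}>1 .$$
*For every $\varepsilon>0$ there are $\lambda,N,C$, depending only on $k,c,\varepsilon$, with the following property. On every balanced instance of clean level at least $c$, the flow of $\ell_{\lambda,N}$ satisfies*
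$$\frac1T\int_0^T\operatorname{err}(W(\tau))\,d\tau\le\frac{k-1}{k-1+\Gamma}+\varepsilon+C\,\Xi_T .$$
*Up to any given time $T$, this is also the flow of a bounded loss that is asymmetric at level $c$.*

Since $\Gamma>1$, the leading term is below the chance error $1-1/k$. The two theorems thus locate the threshold at $c^*(k)$.

**Remark.** For two classes, (3) is a smooth version of the leaky ReLU with inverse-margin weights used by Chandrasekaran et al. (2024) and Diakonikolas & Zarifis (2024). We borrow that weighting and its perceptron-style analysis. At $k=2$, Theorem 2 gives clean error $1/c$, which also follows from their results when there is a margin. The next theorem improves this to the optimal value.

### 3.3. The Optimal Asymmetry Ratio

For $k=2$, $\eta\in(0,\frac12)$ and $r\in[0,1]$, define
$$E(\eta,r)=\sup_{\text{instances}}\ \inf_{\text{schedules}}\ \inf_{\tau\ge0}\ \operatorname{err}(W(\tau)).$$
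The instances are balanced, with noise rate at most $\eta$. The schedules use losses of binary ratio at least $r$, so $r=0$ allows all losses.

**Theorem 3 (Exact trade-off).** *If $\eta\ge\frac13$, then $E(\eta,r)=\frac12$. If $\eta<\frac13$, put*
$$\lambda^*=\frac{(1-\eta)^2}{4(1-2\eta)},\qquad\lambda=\max\Big\{\frac r{1+r},\lambda^*\Big\},$$
$$K_1=\tfrac12\big(\sqrt\lambda-\sqrt{\lambda-\eta}\big)^2,\qquad K_2=1-\eta-2\lambda .$$
*Then*
$$E(\eta,r)=\frac12\cdot\frac{K_1}{K_1+\max\{K_2,0\}},$$
*and the fixed loss $\ell_{\lambda,1}$ has time-averaged error at most $E(\eta,r)+C_{\eta,r}\Xi_T$ on every instance. In both cases, the lower bound holds in the plane, with one class clean and the other flipped at the constant rate $\eta$.*

**Corollary 1.** *Let $\eta<\frac13$ and $r^*=\frac{(1-\eta)^2}{3-6\eta-\eta^2}\in(\frac13,\frac12)$. For $r\le r^*$,*
$$E(\eta,r)=\frac12\Big(\frac{\eta}{1-2\eta}\Big)^2=\frac1{2(c-1)^2}.$$
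*Beyond $r^*$, the error increases strictly until it reaches $\frac12$ at $r=\frac{1-\eta}{1+\eta}$.*

**Remark.** This quantifies the loss of fitting ability observed by Zhou et al. (2021). When $\eta<\frac13$, no loss with $r(\ell)\ge\frac12$ is optimal. Their completely asymmetric losses, AGCE with $q\ge1$ and AUL with $p\le1$, have ratio one. Like MAE, they have worst-case error at least $\frac12$ for every $\eta>0$.

### 3.4. Deep Networks

Zhou et al. (2021) obtain noise tolerance by assuming an expressive network. Expressiveness does not remove the pooling obstacle.

Let $\mathbf x=\rho\,(1,\gamma\boldsymbol\mu_y)$, where $\gamma>0$ and $\rho$ is uniform on $(0,1)$ and independent of the uniform label $y$. Flip every class $y\ne1$ to class 1 with probability $1/(c+1)$.

Let $\mathbf z_\theta$ be a bias-free ReLU network with $D$ layers of arbitrary widths. Put $\operatorname{gap}(\mathbf z)=z_1-\max_{j>1}z_j$, and let $\Delta(\theta)$ be the gap at the input $(1,\mathbf 0)$. Here $L(\mathbf u,i)$ may depend on all coordinates of $\mathbf u$.

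**Theorem 4 (Permanent collapse).** *Let $L$ be continuously differentiable near the closed simplex and asymmetric on the weights $(c+k,c,\dots,c)$. There are $M,\delta>0$, depending only on $L,k,c$, with the following property. If a Clarke subgradient flow of the noisy risk ever satisfies*
$$\Delta(\theta)\ge M\quad\text{and}\quad\gamma\|\theta\|^D\le\delta\,\Delta(\theta),$$
*then it predicts class 1 on all the data at all later times.*

The hypothesis holds for every smooth loss that is asymmetric at level $c$ when $c(c-1)\le k$. For smooth completely asymmetric losses it holds at every $c$. In words, a network that becomes confident in the pooled majority before it can resolve the classes never recovers.

## 4. Numerical Values

The threshold $c^*(k)$ equals $2$, $3.70$ and $10.51$ for $2$, $10$ and $100$ classes. For flips to a single class, these levels correspond to noise rates of $33.3\%$, $21.3\%$ and $8.7\%$. Theorem 3 gives the following worst-case binary errors.

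| $\eta$ | $r^*$ | Best loss | Ratio $2/3$ | Ratio $1$ |
|---|---|---|---|---|
| 0.1 | 0.339 | 0.78% | 1.73% | 50% |
| 0.2 | 0.364 | 5.56% | 50% | 50% |
| 0.3 | 0.441 | 28.1% | 50% | 50% |

On CIFAR-10, Zhou et al. (2021) use AGCE, AUL and AEL with ratios close to $2/3$. In their Table 2, these losses fall from 82–85% accuracy at flip rate 0.3 to 56–61% at rate 0.4. Three of the flips are one-directional, so pooling is a possible cause. Our bounds are worst-case, and we have not tested this explanation experimentally.

## 5. Conclusion

Any clean level above 1 suffices for global minimization. On balanced instances, gradient flow needs a clean level of $\frac12(1+\sqrt{1+4k})$, and asymmetric losses attain this threshold. For two classes they also attain the optimal error, with a binary ratio between $\frac13$ and $\frac12$.

The results concern population gradient flow, and the hard instances have no uniform margin. Theorem 4 exhibits a trap but does not show that random initialization enters it. For $k\ge3$, we leave open the boundary case $c(c-1)=k$, the exact error above the threshold, and the threshold for losses that depend on all coordinates of $\mathbf u$.

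# Supplementary Materials

Let $\mathbf F=-\nabla_{\mathbf z}\sum_iw_i\ell(u_i)$. Then $\sum_iF_i=0$, and (1) reads $\dot W=\mathbb E[\mathbf F\mathbf x^\top]$. We omit the time index of the loss.

## A. Proof of Theorem 1

We use a standard invariance criterion.

**Lemma 1.** *Let $V(\tau,\psi)$ be continuous, and Lipschitz in $\psi\in\mathbb R^2$ uniformly on bounded time intervals. Suppose that $V_i\ge0$ whenever $\psi\ge0$ and $\psi_i=0$. Then solutions of $\dot\psi=V$ that start in the nonnegative quadrant stay there.*

*Proof.* Solve $\dot\psi=V(\tau,\psi^+)$, where $\psi^+$ is the coordinatewise positive part. A negative coordinate has nonnegative derivative, so no coordinate becomes negative. This solution therefore solves the original equation, whose solution is unique. ∎

**The instance.** Since $c^2<c+k$, we can choose $\kappa$ with $c<\kappa<(c+k)/c$. Define $\Lambda>0$ by
$$\frac{\varepsilon\Lambda^2}{c+k-1}=\frac{(1-\varepsilon)\kappa}{k(c+1)}. \tag{4}$$
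Let $\alpha\le1/(2k)$ be small, and let $\rho$ have density $\alpha\rho^{\alpha-1}$ on $(0,1)$. Draw $y$ and $j$ uniformly from $[k]$, with $\rho,y,j$ independent. There are two kinds of examples.

- *Bulk*, with probability $1-\varepsilon$. Here $\mathbf s=\rho(1+\alpha)\boldsymbol\mu_j$ and $t=\rho\alpha\Lambda$. If $y\ne j$, the label flips to $j$ with probability $1/(c+1)$. If $y=j$, it is clean.
- *Anchor*, with probability $\varepsilon$. Here $\mathbf s=0$ and $t=\rho\Lambda$. The weights are $w_y=c/(c+k-1)$ and $w_i=1/(c+k-1)$ for $i\ne y$.

The instance is balanced and has clean level at least $c$.

**Reduction to two parameters.** The risk is invariant under conjugating $B$ and $A$ by the same permutation matrix. By uniqueness, the flow is fixed by these maps. The columns of $B$ and $A$ sum to zero, so $W=(bP,aP)$, with
$$(k-1)\dot b=\mathbb E\langle\mathbf F,\mathbf s\rangle,\qquad(k-1)\dot a=\mathbb E[tF_y].$$
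In the cone $b\ge\Lambda a\ge0$, every bulk example with $y\ne j$ has $z_j\ge z_y$. These examples have mass $(1-\varepsilon)(1-1/k)$. It remains to check the hypothesis of Lemma 1 for $\psi=(a,\,b-\Lambda a)$. Weight decay adds a multiple of $\psi_i$ to $\dot\psi_i$, so it does not affect this check.

**The edge $a=0$.** Anchors have zero logits, so $F_y=|\ell'(1/k)|(w_y-1/k)/k\ge0$.

In the bulk, $\mathbf u$ does not depend on $y$. Fix $\rho,j$ and sum $F_y$ over $y$. The observed label $j$ contributes
$$|\ell'(u_j)|\Big(u_j(1-u_j)-\frac1{c+1}\sum_{y\ne j}u_ju_y\Big)\ge0 .$$
Every other observed label is correct and contributes nonnegatively. Hence $\dot a\ge0$.

**The edge $b=\Lambda a$.** By continuity we may assume $b>0$. We must show that
$$(k-1)(\dot b-\Lambda\dot a)=\mathbb E\langle\mathbf F,\mathbf s-\Lambda t\boldsymbol\mu_y\rangle\ge0. \tag{5}$$
Put $\xi=\rho b$. For every continuous $h$,
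$$\mathbb E[\rho\,h(\rho b)]=\alpha b^{-1-\alpha}\int_0^b\xi^\alpha h(\xi)\,d\xi. \tag{6}$$
We drop the common factor $\alpha b^{-1-\alpha}$. For a strictly monotone $C^1$ path $U$ with $U(0)=1/k$, define
$$H[U]=\int_0^b\xi^\alpha|\ell'(U)|\,|U'|\,d\xi=\int_{U([0,b])}\big(U^{-1}(u)\big)^\alpha|\ell'(u)|\,du .$$
Let
$$U_+(\xi)=\frac{e^\xi}{e^\xi+k-1},\qquad U_-(\xi)=\frac1{e^\xi+k-1},\qquad H_\pm=H[U_\pm].$$
Comparing ranges and inverses in the second formula for $H$ gives, for every loss,
$$\begin{aligned}U_+(\xi)\le U(\xi)\le U_+(2\xi)\ \text{ for all }\xi\ge0&\ \Longrightarrow\ H[U]\ge2^{-\alpha}H_+,\\ U_-(\xi)\le U(\xi)\le U_-(\xi/2)\ \text{ for all }\xi\ge0&\ \Longrightarrow\ H[U]\le2^{\alpha}H_- .\end{aligned} \tag{7}$$
Below, $o(1)$ refers to $\alpha\to0$ and is uniform in both $b$ and $\ell$. Logits are written modulo $\mathbf 1$.

*Anchors.* Their logits are $\xi\mathbf e_y$. Their contribution to (5) is exactly
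$$-\frac{\varepsilon\Lambda^2}{c+k-1}\big(cH_+-(k-1)H_-\big).$$

*Bulk.* The logits are $\xi\mathbf d$, and the integrand of (5) is $\rho\sum_iw_i|\ell'(u_i)|\,\partial_{\mathbf n}u_i$, where
$$\mathbf d=(1+\alpha)\mathbf e_j+\alpha\mathbf e_y,\qquad\mathbf n=\mathbf d-\alpha(1+\Lambda^2)\mathbf e_y .$$
If $y=j$, then $u_j=U_+((1+2\alpha)\xi)$ and $\mathbf n=(1-o(1))\mathbf d$. By (7), the contribution per unit mass is at least $(1-o(1))H_+$.

If $y\ne j$, then $u_j=e^\xi/Z$ and $u_y=1/Z$, where $Z=e^\xi+1+(k-2)e^{-\alpha\xi}$. There are two possible observed labels.

- *Label $j$.* The path $u_j$ is increasing and satisfies the first condition in (7). Also $\partial_{\mathbf n}u_j\ge\partial_{\mathbf d}u_j$, since $\partial u_j/\partial z_y\le0$. The contribution per unit mass is at least $2^{-\alpha}H_+$.
- *Label $y$.* Since $k\alpha\le\frac12$, we have $Z'\ge e^\xi/2\ge Z/(2k)$. Using $e^\xi\ge e^{\xi/2}+\xi/2$ and $e^{-\alpha\xi}\ge1-\alpha\xi$, we also have
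$$e^{\xi/2}+k-1\le Z\le e^\xi+k-1.$$
Thus $u_y$ is decreasing, satisfies the second condition in (7), and has $|\partial_{\mathbf d}u_y|\ge u_y/(2k)$. As $0\le\partial u_y/\partial z_y\le u_y$,
$$|\partial_{\mathbf n}u_y|\le\big(1+2k\alpha(1+\Lambda^2)\big)|\partial_{\mathbf d}u_y| .$$
The contribution per unit mass is at least $-(1+o(1))H_-$.

Within the bulk, the observed label equals $j$ with probability $\frac{c+k}{k(c+1)}$ and differs from $j$ with probability $\frac{(k-1)c}{k(c+1)}$. By (4), the sum of all contributions is at least
$$\frac{1-\varepsilon}{k(c+1)}\Big[\big(c+k-\kappa c-o(1)\big)H_++(k-1)\big(\kappa-c-o(1)\big)H_-\Big].$$
Both coefficients are positive for small $\alpha$, chosen independently of the loss. This proves (5). ∎

## B. Proof of Theorem 2

Put
$$\beta=1-\lambda,\qquad\pi(u)=\beta(1-u)+\lambda u,\qquad\omega(m)=\frac1{N+|m|},\qquad m_i=\log\frac{u_i}{1-u_i}.$$
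The loss (3) has $g(m)=\pi(\sigma(m))\omega(m)$, so
$$\mathbf F=\sum_iw_i\,\pi(u_i)\,\omega(m_i)\,\nabla m_i .$$
Here $\partial m_i/\partial z_i=1$ and $\partial m_i/\partial z_l=-u_l/(1-u_i)$ for $l\ne i$. Also $m_i+m_l\le0$ for $l\ne i$.

Choose $\beta$ slightly below $\beta_0=c/(c+k-1)$, and then choose $N\ge k$ large. Since $c^2>k-1$, we can ensure that
$$\delta_0:=\min\{c\lambda-(k-1)\beta,\ c\beta-\lambda\}-2k/N>0 .$$

**Lemma 2.** *For all logits and all noise of clean level at least $c$,*
$$F_y\ge\frac{\delta_0}{c+k-1}\,\omega(m_y).$$
*This remains true for any positive $\omega$ that is a nonincreasing function of $|m|$ and has a $\frac1N$-Lipschitz logarithm.*

*Proof.* For $j\ne y$, we claim that
$$\omega(m_j)\frac{u_y}{1-u_j}\le\omega(m_y)\Big(\frac{u_y}{1-u_j}+\frac2N\Big).$$
Let $d=|m_y|-|m_j|$. The claim is clear if $d\le0$. If $d>0$, then $m_y<0$, and
$$\frac{u_y}{1-u_j}\le e^{m_y}(1+e^{m_j})\le2e^{-d}.$$
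The claim follows from $\omega(m_j)\le e^{d/N}\omega(m_y)$ and $2e^{-d}(e^{d/N}-1)\le\frac2Nde^{-d/2}\le\frac2N$.

Since $u_y\le1-u_j$, we also have
$$\sum_{j\ne y}\pi(u_j)\frac{u_y}{1-u_j}\le(k-1)\beta u_y+\lambda(1-u_y).$$
Using $w_j\le w_y/c$ and $\pi\le1$, we obtain
$$F_y\ge\frac{w_y}c\,\omega(m_y)\Big[u_y\big(c\lambda-(k-1)\beta\big)+(1-u_y)(c\beta-\lambda)-\frac{2k}N\Big].$$
Now apply (2). ∎

**Lemma 3.** *Let $\Delta_0=\min\{\beta\beta_0,\ \beta-\frac1{c+1}\}$. Every example satisfies $\langle\mathbf F,\mathbf z\rangle\le\lambda+k/N$. A misclassified example satisfies*
$$\langle\mathbf F,\mathbf z\rangle\le-\Delta_0+k/N+N\omega(m_y).$$

*Proof.* The quantity $\langle\nabla m_i,\mathbf z\rangle-m_i$ is the entropy of $(u_l/(1-u_i))_{l\ne i}$, so it lies in $[0,\log k]$. Put $h_i=|m_i|\omega(m_i)\in[0,1)$. Since $|m|\sigma(-|m|)\le1$ and $1+\log k\le k$,
$$\pi(u_i)\omega(m_i)\langle\nabla m_i,\mathbf z\rangle\le\frac kN+\begin{cases}\lambda h_i,&m_i>0,\\-\beta h_i,&m_i\le0.\end{cases}$$
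This proves the first bound.

A misclassified example has $m_y\le0$, and $-\beta w_yh_y\le-\beta w_y+N\omega(m_y)$. If no $m_j$ is positive, the second bound follows from $w_y\ge\beta_0$.

Otherwise exactly one $m_j$ is positive, and $h_i\ge h_j$ for all $i$. Apart from $k/N+N\omega(m_y)$, the sum is then at most
$$-\beta w_y+\lambda w_jh_j-\beta(1-w_y-w_j)h_j=-(1-h_j)\beta w_y-h_j(\beta-w_j).$$
By (2), this is at most $-\Delta_0$. ∎

**The error bound.** By Lemma 3, $\frac12\frac d{d\tau}\|W\|^2=\mathbb E\langle\mathbf F,\mathbf z\rangle\le2$. Hence $\|W(T)\|\le2\sqrt T$ in the Frobenius norm, and
$$\int_0^T\mathbb E[tF_y]\,d\tau=\langle A(T),P\rangle\le2\sqrt{kT}.$$
We use Lemma 2 where $t\ge\gamma$, and $N\omega\le1$ where $t<\gamma$. Since $F_y\ge0$ everywhere, this gives
$$\frac1T\int_0^T\mathbb E[N\omega(m_y)]\,d\tau\le\Pr(t<\gamma)+\frac{2N\sqrt k\,(c+k-1)}{\delta_0\gamma\sqrt T}. \tag{8}$$
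The left side is therefore at most $C'\Xi_T$. Applying Lemma 3 again,
$$0\le\frac{\|W(T)\|^2}{2T}\le\lambda+\frac kN-\frac{\lambda+\Delta_0}T\int_0^T\operatorname{err}\,d\tau+C'\Xi_T .$$
As $\beta\uparrow\beta_0$ and $N\to\infty$, the ratio $(\lambda+k/N)/(\lambda+\Delta_0)$ tends to $(k-1)/(k-1+\Gamma)$. This proves the bound.

**A bounded version.** If $\|\mathbf x\|\le R$, then $|m_i|\le m_0:=4R\sqrt T+\log k$ up to time $T$. For $|m|>m_0$, replace $\omega(m)$ by $e^{-(|m|-m_0)/N}/(N+m_0)$. The flow is unchanged up to time $T$, and the new loss is continuous and strictly decreasing on $[0,1]$.

Lemma 2 applies to this loss, even at some level $c'<c$. So, for weights of level at least $c'$, the conditional risk decreases as $z_y\to\infty$. By continuity, $\mathbf e_y$ minimizes it over the closed simplex.

Weights of level at least $c$ are weights of level at least $c'$ plus a positive multiple of $\mathbf e_y$. For them, the minimizer is therefore unique. ∎

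## C. Proof of Theorem 3 and Corollary 1

For $k=2$, we use labels $y=\pm1$ and write $\mathbf x=(\mathbf s,yt)$. Let $\theta=(\mathbf b,a)$ be the difference of the two rows of $W$. After rescaling $t$ and time by absolute constants, the flow is
$$\dot\theta=\mathbb E[y\mathbf xF],\qquad F=(1-\eta_{\mathbf x})g(m)-\eta_{\mathbf x}g(-m),\qquad m=y\langle\theta,\mathbf x\rangle,$$
where $\eta_{\mathbf x}\le\eta$ is the flip probability. Binary ratio at least $r$ means $g(m)\ge rg(-m)$ for all $m$.

### C.1. Algebra

Let $\lambda>\eta$ and $v\in[0,1)$. By Cauchy–Schwarz,
$$\frac{\lambda v}{1+v}-\frac{(\lambda-\eta)v}{1-v}=2\lambda-\eta-\frac\lambda{1+v}-\frac{\lambda-\eta}{1-v}\le K_1. \tag{9}$$
Equality holds at $v_\lambda=\eta/(\sqrt\lambda+\sqrt{\lambda-\eta})^2$, which decreases in $\lambda$. Substitution gives
$$K_1=\frac{\eta v_\lambda}2,\qquad\frac{K_1+K_2}{K_1}=\frac{2(1-2\eta)}{\eta v_\lambda}-\frac1{v_\lambda^2}. \tag{10}$$

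Suppose $\eta<\frac13$. Then
$$\lambda^*-\eta=\frac{(1-3\eta)^2}{4(1-2\eta)}>0,\qquad v_{\lambda^*}=\frac\eta{1-2\eta}.$$
The last expression in (10) equals $v_{\lambda^*}^{-2}$ at $\lambda^*$ and strictly decreases for larger $\lambda$. Moreover, $r^*=\lambda^*/(1-\lambda^*)$, and $K_2=0$ at $r=\frac{1-\eta}{1+\eta}$. Thus Corollary 1 follows from Theorem 3.

### C.2. Upper Bound

Use $\ell_{\lambda,1}$, taking $\lambda=\frac12$ if $\eta\ge\frac13$. Then $\eta<\lambda\le\frac12$, and the binary ratio is at least $\lambda/(1-\lambda)\ge r$. Since $\pi(u)+\pi(1-u)=1$,
$$F=\omega(m)\big(\pi(\sigma(m))-\eta_{\mathbf x}\big)\ge(\lambda-\eta)\,\omega(m).$$
Hence $a>0$ at all positive times. Also $mF\le1$, so $\|\theta(T)\|^2\le2T$. As in (8), the time average of $\mathbb E\,\omega(m)$ is $O(\Xi_T)$.

Put $p=|\langle\mathbf b,\mathbf s\rangle|$ and $q=at$. The two inputs that share $(\mathbf s,t)$ have margins $m_\pm=q\pm p$. Write $F_\pm$ and $\omega_\pm$ for their values of $F$ and $\omega$. Then
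$$\operatorname{err}=\tfrac12\Pr(p\ge q)\le\tfrac12,\qquad\tfrac d{d\tau}\|\mathbf b\|^2=\mathbb E[p(F_+-F_-)].$$
This settles the cases $\eta\ge\frac13$ and $K_2\le0$.

For the remaining case, note that $\sigma(-|m|)\le\omega(m)$. Thus $\pi(\sigma(m))\le\lambda+\omega(m)$ for $m\ge0$, and $\pi(\sigma(m))\ge1-\lambda-\omega(m)$ for $m\le0$. In particular,
$$pF_+\le\frac{\lambda p}{1+q+p}+\omega_+ .$$

- If $p<q$, then $pF_-\ge(\lambda-\eta)p/(1+q-p)$. Applying (9) with $v=p/(1+q)$ gives $p(F_+-F_-)\le K_1+\omega_+$.
- If $p\ge q$, then $p\omega_-\ge1-\omega_-$, so $pF_-\ge1-\lambda-\eta-2\omega_-$. Hence $p(F_+-F_-)\le-K_2+\omega_++2\omega_-$.

Taking expectations,
$$\tfrac d{d\tau}\|\mathbf b\|^2\le K_1-2(K_1+K_2)\operatorname{err}+4\,\mathbb E\,\omega(m).$$
Integrating and using $\|\mathbf b(T)\|^2\ge0$ proves the upper bound.

### C.3. Lower Bound

Fix $f,v\in(0,1)$ and a small $\alpha>0$. Let $\rho$ have density $\alpha\rho^{\alpha-1}$ on $(0,1)$, and put
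$$\mathbf p_y=\frac{(1,\,y\alpha^2)}{1-\alpha},\qquad\mathbf q_y=\frac{(v,\,y\alpha)}{1-v}.$$
Take $\mathbf x=\rho\mathbf p_y$ with probability $f$, and $\mathbf x=\rho\mathbf q_y$ otherwise. Class $+1$ is clean, and class $-1$ is flipped at rate $\eta$.

In the cone $b\ge\alpha a\ge0$, all inputs $\rho\mathbf p_-$ are misclassified, so the error is at least $f/2$. We check that this cone is invariant.

Let $G(z)=\mathbb E[\rho\,g(\rho z)]\ge0$. On the edge $a=0$, the two members of each pair have a common score $z$. The pair contributes to $\dot a$ a positive multiple of $G(z)+(1-\eta)G(-z)-\eta G(z)\ge0$.

On the edge $b=\alpha a$, the scores of $\mathbf p_+,\mathbf p_-,\mathbf q_+,\mathbf q_-$ are
$$\frac{1+\alpha}{1-\alpha}\,b,\qquad b,\qquad\frac{1+v}{1-v}\,b,\qquad-b .$$
As $\alpha\to0$, their inner products with $(1,-\alpha)$ tend to $1,\,1,\,\frac v{1-v},\,\frac v{1-v}$. By (6), $G(\kappa b)\ge\kappa^{-1-\alpha}G(b)$ for $\kappa\ge1$. Therefore, uniformly in $b$ and in the loss,
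$$2(\dot b-\alpha\dot a)\ge(C_+-o(1))\,G(b)+(C_--o(1))\,G(-b),$$
where
$$C_+=f(1+\eta)+(1-f)\Big(\frac v{1+v}-\frac{(1-\eta)v}{1-v}\Big),\qquad C_-=-f(1-\eta)+(1-f)\frac{\eta v}{1-v}.$$
Since $G(b)\ge rG(-b)$, Lemma 1 applies for small $\alpha$ whenever
$$C_+>0\quad\text{and}\quad rC_++C_->0. \tag{11}$$

First take $f=v^2$. Expanding gives
$$C_+=C_-=v\big(\eta-(1-2\eta)v\big). \tag{12}$$
Letting $v\uparrow\min\{1,\frac\eta{1-2\eta}\}$ proves the lower bound when $\eta\ge\frac13$, and also when $\frac r{1+r}\le\lambda^*$.

Finally, let $\eta<\frac13$ and $\lambda=\frac r{1+r}>\lambda^*$. Take $v=v_\lambda<\frac\eta{1-2\eta}$. Equality in (9) gives
$$\lambda C_++(1-\lambda)C_-=(1-f)K_1-fK_2 .$$
For $f\in(0,1)$, this is positive exactly when $f<f_\lambda:=K_1/(K_1+\max\{K_2,0\})$.

By (12), both $C_+$ and $C_-$ are positive at $f=v^2$, so $v^2<f_\lambda$. Since $C_+$ increases with $f$, condition (11) holds for all $f\in[v^2,f_\lambda)$. Letting $f\uparrow f_\lambda$ completes the proof. ∎

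## D. Proof of Theorem 4

We adapt the margin monotonicity argument of Lyu & Li (2020). Let $w_{yi}$ be the transition probabilities, and put
$$\phi_y(\mathbf z)=\sum_iw_{yi}\big[L(\operatorname{softmax}\mathbf z,i)-L(\mathbf e_1,i)\big].$$
By smoothness of $L$, both $|\phi_y(\mathbf z)|$ and $\|\nabla\phi_y(\mathbf z)\|$ are at most $C_1e^{-\operatorname{gap}(\mathbf z)}$ when $\operatorname{gap}(\mathbf z)\ge0$.

The averaged weights are proportional to $(c+k,c,\dots,c)$. By asymmetry, $\frac1k\sum_y\phi_y\ge0$. By compactness of the simplex, this average is at least some $C_0\in(0,C_1]$ when $\operatorname{gap}(\mathbf z)\le1$.

Let $\mathbf z^y=\mathbf z_\theta(1,\gamma\boldsymbol\mu_y)$ and $\mathbf z^0=\mathbf z_\theta(1,\mathbf 0)$. Up to an additive constant, the noisy risk is
$$Q(\theta)=\frac1k\sum_y\int_0^1\phi_y(\rho\mathbf z^y)\,d\rho .$$
Put $\zeta=\gamma\|\theta\|^D/\Delta$. The network is $\|\theta\|^D$-Lipschitz in its input, so $\|\mathbf z^y-\mathbf z^0\|\le\zeta\Delta$.

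Consider the region
$$\Omega=\{\Delta\ge M_1,\ \zeta\le\delta_1\},\qquad\delta_1=\frac{C_0}{8C_1},$$
where $M_1\ge1$ is large in terms of $C_0$ and $C_1$. In $\Omega$, the gap is at least $\Delta/2$ along each segment $[\mathbf z^0,\mathbf z^y]$. In particular, the network predicts class 1 on all the data.

Replacing every $\mathbf z^y$ by $\mathbf z^0$ changes $Q$ by at most
$$\int_0^\infty C_1\rho\zeta\Delta\,e^{-\rho\Delta/2}\,d\rho=\frac{4C_1\zeta}\Delta.$$
After this replacement the integrand is nonnegative, and the range $\rho\le1/\Delta$ contributes at least $C_0/\Delta$. Together with the bound on $|\phi_y|$, this gives
$$\frac{C_0}{2\Delta}\le Q\le\frac{2C_1}\Delta\le1\qquad\text{in }\Omega. \tag{13}$$

The network outputs are locally Lipschitz, semialgebraic and $D$-homogeneous in $\theta$. Such functions obey the chain rule along absolutely continuous curves (Davis et al., 2020), and their Clarke subgradients obey Euler's identity (Lyu & Li, 2020). Since $Q$ is a $C^1$ function of these outputs, for almost every time
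$$\dot Q=-\|\dot\theta\|^2,\qquad\langle\theta,\dot\theta\rangle=D\nu,\qquad\nu=-\frac1k\sum_y\int_0^1\rho\,\frac d{d\rho}\phi_y(\rho\mathbf z^y)\,d\rho .$$
Integrating by parts, and using (13) with $M_1$ large,
$$\nu=Q-\frac1k\sum_y\phi_y(\mathbf z^y)\ge Q-C_1e^{-\Delta/2}\ge\frac Q{1+Q}.$$
By Cauchy–Schwarz,
$$-\dot Q\ge\frac{\langle\theta,\dot\theta\rangle^2}{\|\theta\|^2}=\nu\,\frac d{d\tau}\log\|\theta\|^D.$$
Hence both $Q$ and $\|\theta\|^DQe^Q$ are nonincreasing in $\Omega$. By (13), as long as the flow remains in $\Omega$ after time $\tau_0$,
$$\Delta(\tau)\ge\frac{C_0}{4C_1}\Delta(\tau_0),\qquad\zeta(\tau)\le\frac{4eC_1}{C_0}\zeta(\tau_0).$$
Take $M=8C_1M_1/C_0$ and $\delta=C_0\delta_1/(8eC_1)$. These bounds then give $\Delta\ge2M_1$ and $\zeta\le\delta_1/2$. The flow never reaches the boundary of $\Omega$, so it stays in $\Omega$ forever. ∎
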